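# A SHORT PROOF OF THE DISHARMONY BETWEEN RELU AND BATCH NORMALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A layer combining ReLU with batch normalization amplifies the gradient even though its forward signal is stable. Anonymous (n.d.) bounds the amplification from below by $\pi/(\pi-1)$, using a moment generating function, explicit normalization statistics, and Jensen's inequality. In this paper, we derive the bound from a calculation for one ReLU unit and the identity $\mathrm{tr}(PQ)=\mathrm{tr}(QP)$. The normalization statistics are never calculated. For a zero-mean gradient, the proof gives equality at every width, without the original condition of identical variances. We also state the assumptions that the original argument leaves implicit and show that the theorem is false without them.

## 1 INTRODUCTION

A deep network is hard to train if the scale of its gradient changes rapidly from layer to layer. Careful initialization (He et al., 2015) and batch normalization (Ioffe & Szegedy, 2015) are the standard ways to control scale. Yet at initialization, batch normalization with ReLU enlarges the gradient by about $\sqrt{\pi/(\pi-1)}\approx1.21$ per layer.

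This constant has been found several times. Yang et al. (2019) obtained it as the large-batch limit of an infinite-width mean field theory. Philipp & Carbonell (2018), Luther & Seung (2019), and Luther (2020) gave short informal derivations for wide networks. Theorem 1 of Anonymous (n.d.), which we call *the source*, is a lower bound at finite width with unequal input variances. Paik & Choi (2023) applied the same argument to inputs with a common nonzero mean. These are the two proofs of the finite-width bound that we know. Both treat a weight as independent of the normalizing variance, although that variance is a function of the weight.

The ingredients of our proof also have precedents. Kutsuna (2024) recorded the forward and backward variance factors of ReLU, which underlie our Proposition 1. Panigrahi et al. (2018) propagated variances at fixed weights, and then averaged using Jensen's inequality. Closest to our approach, Defazio & Bottou (2019) observed that random linear layers preserve a product of forward and backward second moments, and Philipp & Carbonell (2018) noted that their trace-based nonlinearity coefficient equals one for affine maps. Our contribution is to use an exact covariance form of this invariance to prove the source's theorem. The complete proof is Appendices A.1 and A.2, and it relies on none of the cited results.

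## 2 HOW THE FACTOR $\pi/(\pi-1)$ ARISES

Put $\kappa=\pi/(\pi-1)$. We follow the product of an activation's variance and its gradient's variance, first through a single ReLU unit.

**Proposition 1.** *Let $X\sim N(0,\sigma^2)$ with $\sigma>0$, and let $U$ be independent of $X$ with finite variance. Then*

$$\mathrm{Var}(X)\,\mathrm{Var}(\mathbf 1_{X>0}\,U)\;\ge\;\kappa\,\mathrm{Var}(\mathrm{ReLU}(X))\,\mathrm{Var}(U), \tag{1}$$

*with equality if and only if $E[U]=0$.*

*Proof.* See Appendix A.1. □

Now consider a whole layer, with input $x\in\mathbb R^{d_n}$ and output $y\in\mathbb R^{d_{n+1}}$:

$$z=W\,\mathrm{ReLU}(x)+b,\qquad y_j=\gamma_j\frac{z_j-\hat\mu_j}{\hat\sigma_j}+\beta_j .$$

Let $g=dL/dx$ and $h=dL/dy$ be the gradients of the loss. The source writes $x^n,x^{n+1},g^n,g^{n+1}$ for $x,y,g,h$. The symbols $E$, $\mathrm{Var}$, and $\mathrm{Cov}$ refer to the data at fixed parameters. The average over the weights is $E_W$, with $b,\gamma,\beta$ fixed.

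As in the source, sampling error is ignored, so $\hat\mu_j=E[z_j]$ and $\hat\sigma_j^2=\mathrm{Var}(z_j)$, and both are constants during backpropagation. The quantity of interest is

$$R=\frac{\sum_i\mathrm{Var}(x_i)\mathrm{Var}(g_i)}{D},\qquad D=\sum_j\mathrm{Var}(y_j)\mathrm{Var}(h_j).$$

For it to be defined, we take $h$ to have finite variances, and $\hat\sigma_j$ and $D$ to be positive.

**Theorem 1.** *Let the inputs $x_i\sim N(0,\sigma_i^2)$, $\sigma_i>0$, be independent, and let $h$ be independent of $x$. Suppose that at least one of the following holds:*

*(a) the coordinates of $h$ are uncorrelated;*

*(b) the weights are symmetric about zero, and independent of each other and of $(x,h)$.*

*Then*

$$E_W[R]\;\ge\;\frac{\pi}{\pi-1}, \tag{2}$$

*with equality whenever $E[h]=0$. In case (a), both conclusions hold for each fixed $W$, without averaging.*

*Proof.* See Appendix A.2. □

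The idea is that the weights and the normalization together form one affine map. Multiplying an activation by a constant divides the gradient with respect to it by the same constant, so the product of their variances is unchanged. The trace identity extends this observation to matrices. The entire factor $\kappa$ therefore comes from Proposition 1, and it does not matter whether the $\hat\sigma_j$ are identical. The same reasoning applies to other activations.

**Corollary 1.** *In Theorem 1, let the inputs instead be i.i.d. copies of any $X$ with finite variance. Replace ReLU by a function $\varphi$ that is almost surely differentiable at $X$, with $E[\varphi'(X)^2]<\infty$ and $0<\mathrm{Var}(\varphi(X))<\infty$. Then the conclusions hold with $\pi/(\pi-1)$ replaced by $\mathrm{Var}(X)E[\varphi'(X)^2]/\mathrm{Var}(\varphi(X))$.*

*Proof.* The identity $\mathrm{Var}(\varphi'(X)U)=E[\varphi'(X)^2]\mathrm{Var}(U)+\mathrm{Var}(\varphi'(X))E[U]^2$ gives the analogue of (1). Appendix A.2 then applies with $\varphi'(x_i)$ in place of $\mathbf 1_{x_i>0}$. □

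For ReLU and $X\sim N(\mu,\sigma^2)$, this is the constant of Paik & Choi (2023).

### 2.1 IS THIS THE FULL STRENGTH OF THE ORIGINAL THEOREM?

The source states its hypotheses informally, asking for "zero-centered" weights and a gradient "not correlated" to the input. Its proof uses more:

- Its Equation 19 halves the gradient variance at the ReLU gate, which treats $h$ as independent of $x$.
- Its Equation 17 treats $h$ as independent of $W$, and writes $\mathrm{Var}(h_j)$ for $E[h_j^2]$. Paik & Choi (2023) explicitly assume an independent, zero-mean gradient at this step.
- Its Equation 17 also drops the covariances between summands and sets the mean of $W_{ji}/\hat\sigma_j$ to zero.

Theorem 1 makes the independence explicit and covers two natural reasons for the covariances to vanish. Case (a) allows arbitrary weights. Case (b) allows arbitrary correlations within $h$, and includes the usual normal and uniform initializations. The weakest literal reading of the source cannot be proved, because it is false.

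**Proposition 2.** *With the other hypotheses of Theorem 1 retained:*

1. *The bound can fail if $h$ is merely uncorrelated with $x$.*
2. *Equality can fail if $E[h]\ne0$, even when the $\hat\sigma_j$ are identical.*
3. *In case (b), the bound can fail if $h$ depends on $W$.*
4. *In case (b), the bound can fail if the weights have mean zero but are not symmetric.*

*Proof.* See Appendix A.3. □

For asymmetric weights combined with correlated gradient coordinates, the same proof gives the best possible constant.

**Theorem 2.** *In Theorem 1, replace (a) and (b) by the assumption that the rows of $W$ are i.i.d. and independent of $(x,h)$, with $d_{n+1}\ge2$. Let $\rho=E_W[\mathrm{Corr}(z_1,z_2)]$. Then*

$$E_W[R]\;\ge\;(1-\rho)\,\kappa, \tag{3}$$

*with equality if $E[h]=0$ and either $\rho=0$ or $\sum_j\gamma_jh_j=0$. Moreover, $\rho=0$ if and only if every $W_{ji}/\hat\sigma_j$ has mean zero.*

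*Proof.* See Appendix A.4. □

Thus (2) and its equality case also hold under exactly the centering condition used in the source's Equation 17. A layer with one output always falls under case (a).

## 3 DISCUSSION & FUTURE WORKS

The source averages over the weights separately for each input coordinate. It must then handle $E_W[W_{ji}^2/\hat\sigma_j^2]$, which it replaces by $E_W[W_{ji}^2]\,E_W[1/\hat\sigma_j^2]$ before applying Jensen's inequality. This replacement is invalid: with one input and a normal weight, the first expression is finite and the second is infinite. Summing over coordinates first removes both steps, together with the calculation of $\hat\mu_j$ and $\hat\sigma_j$.

The conclusions do not depend on two of our conventions.

First, when $(x,h)$ is independent of $W$, variances may be taken over the data and weights jointly, as in the source's Equation 17. This leaves $\mathrm{Var}(x_i)$ and $D$ unchanged. The variance of $g_i$ becomes $E_W[\mathrm{Var}(g_i)]+\mathrm{Var}_W(E[g_i])$. The extra term is nonnegative and vanishes when $E[h]=0$.

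Second, one may backpropagate through the statistics. With $\hat z_j=(z_j-\hat\mu_j)/\hat\sigma_j$, this replaces $h_j$ in the chain rule by $h_j-E[h_j]-\hat z_jE[h_j\hat z_j]$ (Ioffe & Szegedy, 2015; Panigrahi et al., 2018). The last term is zero by independence. The only effect is to center $h$, so (2) is then always an equality.

Like the source's theorem, ours concerns one layer. The outputs are generally neither independent nor normal, so iterating it over depth requires a further argument. Finite batches and gradients that depend on the input are also outside its scope.

## REFERENCES

- Anonymous. Training instability and disharmony between ReLU and batch normalization. Manuscript under double-blind review, n.d.
- Aaron Defazio and Léon Bottou. Beyond folklore: A scaling calculus for the design and initialization of ReLU networks. *arXiv:1906.04267*, 2019.
- Kaiming He, Xiangyu Zhang, Shaoqing Ren, and Jian Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. In *ICCV*, pp. 1026–1034, 2015.
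- Sergey Ioffe and Christian Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *arXiv:1502.03167*, 2015.
- Takuro Kutsuna. Linearly constrained weights: Reducing activation shift for faster training of neural networks. *arXiv:2403.13833*, 2024.
- Kyle Luther. Why batch norm causes exploding gradients. Blog post, 2020. Cited from memory.
- Kyle Luther and H. Sebastian Seung. Sample variance decay in randomly initialized ReLU networks. *arXiv:1902.04942*, 2019.
- Inyoung Paik and Jaesik Choi. The disharmony between BN and ReLU causes gradient explosion, but is offset by the correlation between activations. *arXiv:2304.11692*, 2023.
- Abhishek Panigrahi, Yueru Chen, and C.-C. Jay Kuo. Analysis on gradient propagation in batch normalized residual networks. *arXiv:1812.00342*, 2018.
- George Philipp and Jaime G. Carbonell. The nonlinearity coefficient: Predicting generalization in deep neural networks. *arXiv:1806.00179*, 2018.
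- Greg Yang, Jeffrey Pennington, Vinay Rao, Jascha Sohl-Dickstein, and Samuel S. Schoenholz. A mean field theory of batch normalization. In *ICLR*, 2019. arXiv:1902.08129.

## A APPENDIX

### A.1 PROOF OF PROPOSITION 1

By symmetry, $\mathrm{ReLU}(X)$ has second moment $\sigma^2/2$. Its mean is $\frac{\sigma}{\sqrt{2\pi}}\int_0^\infty te^{-t^2/2}dt=\frac{\sigma}{\sqrt{2\pi}}$. The gate $\mathbf 1_{X>0}$ is a fair coin independent of $U$. Hence

$$\begin{aligned}
\mathrm{Var}(\mathrm{ReLU}(X))&=\frac{\sigma^2}{2}-\frac{\sigma^2}{2\pi}=\frac{\sigma^2}{2\kappa},\\
\mathrm{Var}(\mathbf 1_{X>0}\,U)&=\tfrac12E[U^2]-\tfrac14E[U]^2=\tfrac12\mathrm{Var}(U)+\tfrac14E[U]^2 .
\end{aligned} \tag{4}$$

So the left side of (1) exceeds the right side by exactly $\sigma^2E[U]^2/4$. □

### A.2 PROOF OF THEOREM 1

Fix $W$ and put $r=\mathrm{ReLU}(x)$. Then $y=Ar+c$ for a constant matrix $A$ and vector $c$. By the chain rule, $g_i=\mathbf 1_{x_i>0}\,u_i$, where $u=A^\top h$ is independent of $x$. Apply Proposition 1 to each coordinate, and use that $\mathrm{Cov}(r)$ is diagonal:

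$$\begin{aligned}
\frac1\kappa\sum_i\mathrm{Var}(x_i)\mathrm{Var}(g_i)
&\ge\sum_i\mathrm{Var}(r_i)\mathrm{Var}(u_i)\\
&=\mathrm{tr}\big(\mathrm{Cov}(r)\,A^\top\mathrm{Cov}(h)A\big)\\
&=\mathrm{tr}\big(A\,\mathrm{Cov}(r)A^\top\,\mathrm{Cov}(h)\big)\\
&=D+\sum_{j\ne k}\mathrm{Cov}(y_j,y_k)\,\mathrm{Cov}(h_j,h_k).
\end{aligned} \tag{5}$$

If $E[h]=0$, then $E[u]=0$ and the first line is an equality.

In case (a), the last sum is zero, and dividing by $D$ finishes the proof.

In case (b), negating row $j$ of $W$ preserves the law of $W$, negates $y_j-\beta_j$, and leaves the other outputs unchanged. So for $j\ne k$, the covariance $\mathrm{Cov}(y_j,y_k)$, which is bounded by $|\gamma_j\gamma_k|$, has mean zero over $W$. Neither $\mathrm{Cov}(h)$ nor $D=\sum_j\gamma_j^2\mathrm{Var}(h_j)$ depends on $W$. Dividing (5) by $D$ and averaging finishes the proof. □

### A.3 PROOF OF PROPOSITION 2

Take a single input $x\sim N(0,1)$ and all $\gamma_j=1$. Let $s_j$ be the sign of the $j$th weight, and let $\varepsilon$ be a fair sign independent of $x$ and $W$. By (4), $\hat\sigma_j=|W_j|/\sqrt{2\kappa}$, so

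$$g=\sqrt{2\kappa}\;\mathbf 1_{x>0}\sum_js_jh_j .$$

In the first three examples, the weights are independent fair signs.

1. Take one output and $h=\varepsilon\mathbf 1_{x<0}$. Then $h$ has mean zero and is uncorrelated with $x$, but $g=0$. Thus $R=0$.
2. Take one output and $h=1+\varepsilon$. By (4), $R=2\kappa(\frac12+\frac14)=\frac32\kappa$, although $\hat\sigma_1$ is a fixed constant.
3. Take two outputs and $h=(s_1\varepsilon,-s_2\varepsilon)$. Then $h$ is independent of $x$, but $g=0$. Thus $R=0$.
4. Take two outputs and $h=(\varepsilon,-\varepsilon)$. Let the weights independently equal $1$ with probability $2/3$ and $-2$ with probability $1/3$, so that they have mean zero. Then $R=\kappa(s_1-s_2)^2/2$ and $P(s_1\ne s_2)=4/9$. Thus $E_W[R]=\frac89\kappa$. □

### A.4 PROOF OF THEOREM 2

The normalized weight $W_{ji}/\hat\sigma_j$ depends only on row $j$, and its absolute value is at most $\mathrm{Var}(r_i)^{-1/2}$. Since the rows are i.i.d., for $j\ne k$ we have

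$$E_W[\mathrm{Corr}(z_j,z_k)]=\sum_i\mathrm{Var}(r_i)\,E_W\Big[\frac{W_{ji}}{\hat\sigma_j}\frac{W_{ki}}{\hat\sigma_k}\Big]=\sum_i\mathrm{Var}(r_i)\Big(E_W\Big[\frac{W_{1i}}{\hat\sigma_1}\Big]\Big)^2=\rho .$$

This shows that $\rho\ge0$ and proves the criterion for $\rho=0$. It also gives $E_W[\mathrm{Cov}(y_j,y_k)]=\rho\gamma_j\gamma_k$. Inequality (5) was derived without (a) or (b), and averaging it yields

$$\frac{D}{\kappa}E_W[R]\;\ge\;D+\rho\sum_{j\ne k}\gamma_j\gamma_k\mathrm{Cov}(h_j,h_k)=(1-\rho)D+\rho\,\mathrm{Var}\Big(\sum_j\gamma_jh_j\Big),$$

with equality if $E[h]=0$. The last term is nonnegative, and it vanishes if $\rho=0$ or $\sum_j\gamma_jh_j=0$. □
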